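# Order-Optimal Gains of Continuous Containment Controllers for Linear Multi-Agent Systems with Leaders of Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**: This paper asks how much gain a continuous distributed controller needs to keep stabilizable linear followers ultimately within distance $\varepsilon$ of the convex hull of leaders with unknown bounded inputs. Gain is measured against a concave modulus of continuity $\omega$. For small $\varepsilon$, and measurement errors that are a small fraction of $\varepsilon$, the least gain is determined on every fixed directed graph in which each follower is reachable from a leader, up to factors depending only on the agent model. The graph enters only through its depth $D$. With exact measurements, the least gain grows like $D$ for Lipschitz controllers and like $\log D$ for log-Lipschitz controllers, and it is bounded over all graphs if and only if $\int_0^1 ds/\omega(s)<\infty$. In that setting, one non-adaptive Hölder continuous law achieves a prescribed ultimate error on networks of every size. The lower bound covers nonlinear, dynamic, time-varying controllers. The matching controller uses the leaders' input bound, a common clock, and an estimate sent by one designated neighbor. A time-invariant version is given for leaders with a known velocity bound.

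## 1 Introduction

In containment control, a group of followers uses local information to approach the convex hull of several leaders [1], [2]. When the leaders maneuver with inputs that the followers do not know, each maneuver has to be passed through the network quickly enough for the remotest follower to react.

Li, Duan, Ren and Feng [3] treated this problem for general linear agents. Their discontinuous controller drives the containment error to zero. To avoid chattering, they smooth it with a boundary layer, and they also give adaptive and observer-based versions. The resulting error bounds deteriorate as the network grows. This raises the question of whether the deterioration comes from their design or from continuity itself.

Later designs obtain better accuracy by using discontinuities or gains that are not bounded in advance. The observer of [4] is exact but has a discontinuous term. The continuous protocol of [5] achieves asymptotic containment of its commands on directed graphs, with adaptive gains and a boundary layer whose width is integrable in time. The scale-free protocols of [6] keep each agent's disagreement with its neighbors below a prescribed level, by raising the gains until this happens.

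On the negative side, scaling limitations are well known for linear controllers [7], [8]. The closest result is that of Farnam and Sarlette [9]. They rule out string stability for homogeneous nonlinear controllers with relative measurements, when every vehicle is disturbed. Their proof uses the finite propagation speed of discrete time. In continuous time that speed depends on the regularity of the controller, and this dependence is the subject here.

In this paper, we consider all distributed controllers with modulus of continuity $\Lambda\omega$, and call $\Lambda\ge1$ the gain. Let $\gamma$ bound the leaders' inputs, let $\delta$ bound the measurement errors, and let $D$ be the largest distance from the leader set to a follower. When $\varepsilon/\gamma$ and $\delta/\varepsilon$ are small, we show that the least gain achieving ultimate error $\varepsilon$ is

$$
\Lambda^*\asymp 1+\frac{\gamma}{\varepsilon}\sum_{r=0}^{D-1}\frac{s_r}{\omega(s_r)},\qquad s_r=\max\{2^{-r}\varepsilon,\delta\}. \tag{1}
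$$

The implied constants depend only on the agent model.

Relative to [3]–[9], the paper makes three contributions. First, the two bounds in (1) match on each individual graph, and no Laplacian eigenvalue appears. Second, for $\delta=0$, Osgood's condition $\int_0^1ds/\omega(s)=\infty$ [10] is exactly what forces the gain to grow with the depth. Third, when $\delta=0$ and that condition fails, we construct a continuous controller whose parameters and ultimate error are both independent of the network, once each follower has a designated neighbor closer to the leaders. The followers' dynamics are undisturbed here, so the continuous-time conjecture of [9] is not settled.

Several ingredients are borrowed. The weighted estimate in the lower bound follows the propagation bounds for lattice systems [11], [12]. The use of non-Lipschitz terms for finite-time convergence, and for fast growth from arbitrarily small data, is classical [13], [14]. Adding and then removing a known signal around a quantizer is subtractive dithering [15]. The local tracking loop is a standard boundary layer design [3], [16].

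Section 2 fixes the notation. Section 3 states the problem and proves the lower bound. Section 4 constructs the matching controllers, and Section 5 adapts the construction to relative measurements. Section 6 evaluates (1) in examples, and Section 7 concludes.

## 2 Mathematical Preliminaries

### 2.1 Notations

The maximum norm of a vector and the induced matrix norm are denoted by $|\cdot|$, and distances are taken in this norm. The vector of ones is $\mathbf 1$. Scalar functions act on vectors componentwise, and $\mathrm{sat}(s)=\max\{-1,\min\{s,1\}\}$. Solutions are absolutely continuous, and differential relations hold almost everywhere. The letter $C$ denotes constants that depend only on the agent matrices $(A,B)$. We write $\asymp$ for equality up to such constants.

### 2.2 Graph Theory

The graph $\mathcal G$ is finite, fixed and directed. Node $j$ is a neighbor of node $i$ if there is an edge from $j$ to $i$. Nodes without neighbors are leaders and form the set $\mathcal R$. The other $M\ge1$ nodes are followers and form the set $\mathcal F$. Let $d_i$ be the length of a shortest path from $\mathcal R$ to $i$. The *depth* of $\mathcal G$ is $D=\max_i d_i$.

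### 2.3 Moduli of Continuity

A *modulus* is a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(s)\ge s$. The last requirement makes linear feedback admissible. Put $\rho(s)=s/\omega(s)$ for $s>0$. Both $\omega$ and $\rho$ are nondecreasing, $\omega$ is subadditive, and

$$
\omega(\lambda s)\le\lambda\omega(s),\qquad \rho(\lambda s)\le\lambda\rho(s)\qquad(\lambda\ge1). \tag{2}
$$

The sum in (1) is denoted by

$$
S=S(\varepsilon,\delta,D)=\sum_{r=0}^{D-1}\rho\big(\max\{2^{-r}\varepsilon,\delta\}\big).
$$

Since $\rho(x)/2\le\int_{x/2}^{x}ds/\omega(s)\le\rho(x)$, we have

$$
\tfrac12S(\varepsilon,0,D)\le\int_{2^{-D}\varepsilon}^{\varepsilon}\frac{ds}{\omega(s)}\le S(\varepsilon,0,D). \tag{3}
$$

## 3 Problem Formulation and a Lower Bound for Continuous Controllers

The agents obey

$$
\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbf R^n,\quad i\in\mathcal F\cup\mathcal R. \tag{4}
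$$

Write $a=|A|$ and $b=|B|$. The following assumptions hold throughout.

**Assumption 1.** Every follower is reachable from some leader.

**Assumption 2.** The leaders' inputs are measurable, with $|u_k(t)|\le\gamma$ for a given $\gamma>0$.

**Assumption 3.** The pair $(A,B)$ is stabilizable, and $B$ has full column rank.

Each follower may keep an internal state $v_i$ of any finite dimension. Leaders keep none. Let $X_i$ stack all plant and internal states of follower $i$ and its neighbors. A *controller* has the form

$$
\begin{bmatrix}u_i\\ \dot v_i\end{bmatrix}=f_i\big(t,X_i+w_i(t)\big),\qquad i\in\mathcal F, \tag{5}
$$

where $f_i$ is continuous and $w_i$ is an unknown measurable error with $|w_i|\le\delta$. Exact measurement is the case $\delta=0$. The maps $f_i$ and the values $v_i(0)$ may differ between followers and may depend on the whole graph.

The controller has *gain* $\Lambda\ge1$ if, for all $i,t,X,X'$,

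$$
|f_i(t,X)-f_i(t,X')|\le\Lambda\,\omega(|X-X'|). \tag{6}
$$

The closed loop then has at most linear growth, so solutions exist and extend to all $t\ge0$. The controller has *accuracy* $\varepsilon>0$ if

$$
\limsup_{t\to\infty}\ \mathrm{dist}\big(x_i(t),\mathrm{co}\{x_k(t):k\in\mathcal R\}\big)\le\varepsilon,\qquad i\in\mathcal F,
$$

along every solution, for all initial plant states and all admissible inputs and errors. Let $\Lambda^*$ be the infimum of the gains of controllers with accuracy $\varepsilon$.

The lower bound involves the radius of the reachable set,

$$
R(T)=\max_{|u(\cdot)|\le1}\Big|\int_0^Te^{A(T-s)}Bu(s)\,ds\Big|=\max_i\int_0^T\sum_j\big|(e^{As}B)_{ij}\big|\,ds .
$$

This function is continuous and nondecreasing, with $R(0)=0$.

**Theorem 1.** Let $C_0=2a+16\max\{1,b\}$. If a controller (5) with gain $\Lambda$ has accuracy $\varepsilon$ on a graph of depth $D$, then

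$$
\varepsilon\ge\frac\gamma2\,R\Big(\frac{S(\varepsilon,\delta,D)}{C_0\Lambda}\Big). \tag{7}
$$

In particular, if $8a\varepsilon\le b\gamma$, then

$$
\Lambda\ge\frac{b}{4C_0}\cdot\frac{\gamma}{\varepsilon}\,S(\varepsilon,\delta,D). \tag{8}
$$

**Proof.** Suppose that (7) fails. Then $\gamma R(T)=2\varepsilon$ for some $0<T<S/(C_0\Lambda)$. Let $u^\circ$ attain $R(T)$. We start all leaders at one state and give them a common input, so their convex hull is a point.

Suppose a solution has been built up to time $t_0$. We continue it on $[t_0,t_0+T]$ in two ways.

i) The leaders apply $\gamma u^\circ(t-t_0)$, and all $w_i$ vanish. Call the resulting signals $X_i$.

ii) The leaders apply $-\gamma u^\circ(t-t_0)$. Call the resulting signals $X_i'$. The error $w_i$ is $X_i-X_i'$ with each entry clipped to $[-\delta,\delta]$.

In ii), the error is a bounded continuous function of time and the current state, so this continuation exists.

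Define $\omega_\delta(s)=\omega(s)$ for $s\ge\delta$, and $\omega_\delta(s)=s\,\omega(\delta)/\delta$ for $s<\delta$. This is a modulus, and $s/\omega_\delta(s)=\rho(\max\{s,\delta\})$. The two arguments of $f_i$ differ in norm by $\max\{|X_i-X_i'|-\delta,0\}$. Hence the two values of $f_i$ differ by at most $\Lambda\omega_\delta(|X_i-X_i'|)$.

Let $\Delta_j$ be the difference between the two continuations in the full state of node $j$. Define

$$
W=\max_j\lambda_j|\Delta_j|,\qquad
\lambda_j=\begin{cases}2^{d_j-D},&j\in\mathcal F,\\ 2^{-D-2},&j\in\mathcal R.\end{cases}
$$

For a leader, $|\Delta_j|\le2\gamma R(T)=4\varepsilon$, so $\lambda_j|\Delta_j|\le2^{-D}\varepsilon$. If $j$ is a neighbor of a follower $i$, then $d_i\le d_j+1$, so $\lambda_i\le8\lambda_j$. Thus $|X_i-X_i'|\le8W/\lambda_i$. Using (2) and $\lambda_i\le1$, we get

$$
\lambda_i|\dot\Delta_i|\le aW+\max\{1,b\}\Lambda\lambda_i\,\omega_\delta(8W/\lambda_i)\le\tfrac12C_0\Lambda\,\omega_\delta(W).
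$$

Since $\Delta_i(t_0)=0$, it follows that

$$
W(t)\le Y(t):=2^{-D}\varepsilon+\tfrac12C_0\Lambda\int_{t_0}^t\omega_\delta(W(s))\,ds,\qquad \dot Y\le\tfrac12C_0\Lambda\,\omega_\delta(Y).
$$

To rise from $2^{-r-1}\varepsilon$ to $2^{-r}\varepsilon$, the function $Y$ needs time at least $\rho(\max\{2^{-r}\varepsilon,\delta\})/(C_0\Lambda)$. The sum of these times over $0\le r<D$ exceeds $T$. Therefore $W(t_0+T)\le\varepsilon$.

Fix a follower with $d_i=D$, so that $\lambda_i=1$. At time $t_0+T$, its two states differ by at most $\varepsilon$, while the two leader states differ by $4\varepsilon$. In one continuation its containment error is therefore at least $3\varepsilon/2$. Keep that continuation, and repeat for $t_0=0,T,2T,\dots$. The resulting solution contradicts accuracy $\varepsilon$, which proves (7).

For (8), take a constant input $u$ with $|u|=1$ and $|Bu|=b$. If $T>0$ and $aT\le1/2$, this gives

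$$
R(T)\ge bT-b\int_0^T(e^{as}-1)\,ds>bT/2 .
$$

With $T=4\varepsilon/(b\gamma)$ we obtain $\gamma R(T)>2\varepsilon$. So (7) forces $S/(C_0\Lambda)<T$, which gives (8). ∎

**Remark 1.** The static boundary layer controller of [3] is globally Lipschitz, so Theorem 1 applies to it with $\omega(s)=s$. Moreover, the proof uses (6) only along the constructed solutions, and the construction may begin at any time. For $\delta=0$ it thus also covers an adaptive law whose solutions, from a fixed initial state with coincident leaders, all remain after a common time in a region where (6) holds.

## 4 Continuous Containment Controllers of Order-Optimal Gain

### 4.1 A Staircase Relay

Fix $\ell>0$ with $24\delta\le\ell$, and fix $\mu>0$. Define the continuous staircase

$$
F(y)=m+\min\{8(y-m),\ell\},\qquad m\in\ell\mathbf Z,\quad m\le y\le m+\ell .
$$

It is nondecreasing and 8-Lipschitz, it fixes every point of $\ell\mathbf Z$, and $y\le F(y)\le y+\ell$. Put

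$$
\sigma(s)=\mu\,\mathrm{sgn}(s)\,\omega(|s|),\qquad g(y,z)=\sigma\big(F(y-3\delta)-z-3\delta\big). \tag{9}
$$

The function $\sigma$ has modulus of continuity $2\mu\omega$, so $g$ has modulus of continuity $18\mu\omega$.

Consider a scalar chain $\dot z_k=g(z_{k-1},z_k)$, $k=1,\dots,d$, driven by a signal $z_0$. If each argument of $g$ is perturbed by at most $3\delta$, then

$$
\sigma\big(F(z_{k-1}-6\delta)-z_k-6\delta\big)\le\dot z_k\le\sigma\big(F(z_{k-1})-z_k\big). \tag{10}
$$

Set

$$
\beta_r=\max\{2^{-r-1}\ell,12\delta\},\qquad \Sigma=\sum_{r=0}^{D-1}\rho(\beta_r).
$$

Note that $\beta_0=\ell/2$, $\beta_{r+1}\le\beta_r\le2\beta_{r+1}$, and $6\delta\le\beta_r/2$.

**Lemma 1.** Let (10) hold on $[0,t_1]$ with $d\le D$, and let $\tau$ satisfy $\mu\tau\ge11\Sigma$. For any $c\in\mathbf R$, the following hold on $[0,t_1]$ for all $k$.

i) If $z_0\le c$ on $[0,t_1]$ and all $z_j(0)\le c$, then $z_k\le c+\ell$.

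ii) If $z_0(t)\ge c+\ell t/\tau$ on $[0,t_1]$ and all $z_j(0)\ge c$, then $z_k(t)\ge c+\ell t/\tau-3\ell$.

**Proof.** For i), let $m=\ell\lceil c/\ell\rceil$. If $z_{k-1}\le m$, then $F(z_{k-1})\le m$, so $\dot z_k\le0$ whenever $z_k\ge m$. Induction on $k$ gives $z_k\le m$.

For ii), we first show that the whole chain climbs one step in time $\tau$.

*Claim.* Let $m\in\ell\mathbf Z$. Suppose $z_0\ge m+\ell/2$ on $[t_0,t_1]$ and all $z_k(t_0)\ge m-\ell/2$. Then every $z_k$ is at least $m-\ell/2$ on $[t_0,t_1]$, and at least $m+\ell/2$ on $[t_0+\tau,t_1]$.

By translation, assume $m=0$. If $z_{k-1}\ge-\ell/2$, then $F(z_{k-1}-6\delta)\ge F(-3\ell/4)=0$. Hence

$$
\dot z_k\ge\sigma(-z_k-6\delta). \tag{11}
$$

The right side is positive when $z_k\le-\ell/2$. Induction on $k$ proves the first assertion, and shows that (11) holds for every $k$.

By (11), the quantity $x=-z_k-6\delta$ satisfies $\dot x\le-\mu\omega(x)$ while it is positive. Also $x(t_0)\le\beta_0$. The time it needs to fall from $\beta_r$ to $\beta_{r+1}$ is at most

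$$
\frac{\beta_r-\beta_{r+1}}{\mu\,\omega(\beta_{r+1})}\le\frac{\rho(\beta_r)}{\mu}.
$$

So from time $t_0+\Sigma/\mu$ onward, all nodes simultaneously satisfy

$$
z_k\ge-\beta_D-6\delta\ge-\tfrac32\beta_D. \tag{12}
$$

Now fix $k$, and define the levels

$$
L_j=\beta_{\min\{j,k-j\}},\qquad j=0,\dots,k .
$$

They satisfy $L_0=L_k=\ell/2$, $\beta_D\le L_j\le\ell/2$, and $L_j\le2L_{j-1}$. Suppose that $z_{j-1}\ge L_{j-1}$ from some time $t'\ge t_0+\Sigma/\mu$ onward, as is true for $j=1$. Then

$$
F(z_{j-1}-6\delta)\ge F(L_{j-1}/2)=\min\{4L_{j-1},\ell\}\ge2L_j .
$$

Whenever $z_j\le L_j$, inequality (10) therefore gives $\dot z_j\ge\sigma(L_j/2)\ge\mu\omega(L_j)/2$. By (12), $z_j$ has to rise by at most $5L_j/2$ to reach $L_j$. Thus $z_j\ge L_j$ from time $t'+5\rho(L_j)/\mu$ onward.

Each value of $\min\{j,k-j\}$ is at most $D-1$ and occurs at most twice. The delays for $j=1,\dots,k$ therefore add up to at most $10\Sigma/\mu$. Hence $z_k\ge\ell/2$ from time $t_0+11\Sigma/\mu\le t_0+\tau$ onward. This proves the claim.

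Finally, choose $m\in\ell\mathbf Z$ with $c-\ell<m+\ell/2\le c$. Apply the claim successively for $r=0,1,\dots$, with starting time $r\tau$ and step $m+r\ell$. This gives $z_k(t)\ge m+r\ell-\ell/2$ for $t\ge r\tau$. Taking $r=\lfloor t/\tau\rfloor$ proves ii). ∎

**Remark 2.** The flat parts of $F$ stop errors from accumulating along the chain. The levels $L_j$ halve toward the middle of the chain, down to the floor $12\delta$, and then double back. A signal of size $s$ crosses a link in time of order $\rho(s)/\mu$. This is why the same dyadic sum appears in Theorem 1 and in Lemma 1.

### 4.2 Periodic Continuous Containment Controllers

Each follower $i$ is assigned a parent $p(i)$, which is a neighbor with $d_{p(i)}=d_i-1$. Following the parents from $i$ leads to a leader. The follower will form an estimate $v_i\in\mathbf R^n$ of that leader's state and track it.

Stabilizability provides $P>0$ with $AP+PA^T-2BB^T<0$ [3, Remark 1]. Fix such a $P$. Put $G=(B^TP^{-1}B)^{-1}B^TP^{-1}$, so that $GB=I$, and define

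$$
U(e)=-G(A+I)e-\gamma\,\mathrm{sat}(Ge/\ell).
$$

**Lemma 2.** There is $C_1\ge1$, depending only on $(A,B)$, with the following property. Let $x^*$ solve (4) with an input $|u^*|\le\gamma$. If $u_i=U(x_i-x^*+w)$, where $|w|\le32\ell$ for all large $t$, then $\limsup_{t\to\infty}|x_i-x^*|\le C_1\ell$.

**Proof.** Put $\xi=x_i-x^*$, $s=G\xi$ and $y=\xi-Bs$. Then

$$
\dot s=-s-G(A+I)w-\gamma\,\mathrm{sat}\big((s+Gw)/\ell\big)-u^* .
$$

For large $t$, suppose a component satisfies $|s_j|\ge(1+32|G|)\ell$. The saturation term then dominates $u_j^*$, so $\frac{d}{dt}|s_j|\le-|s_j|+32|G(A+I)|\ell$. Hence $\limsup|s|\le C\ell$.

Next, $\dot y=(I-BG)A(y+Bs)$ and $B^TP^{-1}y=0$. With $Q=-P^{-1}(AP+PA^T-2BB^T)P^{-1}>0$, these give

$$
\frac{d}{dt}\,y^TP^{-1}y=-y^TQy+2y^TP^{-1}ABs .
$$

Therefore $\limsup|y|\le C\limsup|s|$, and the lemma follows. ∎

Choose the parameters

$$
\ell=\frac{\varepsilon}{C_1},\qquad h=\frac{\ell}{2b\gamma},\qquad \Omega=\frac{35\ell}{h},\qquad \tau=\frac{\ell}{2\Omega},\qquad \mu\ge2a+\frac{11\Sigma}{\tau}. \tag{13}
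$$

For $0\le t<h$, let

$$
\Phi(t)=e^{At},\qquad \psi(t)=1-\cos(2\pi t/h),\qquad \theta(t)=\int_0^t\psi(s)\,ds,
$$

and extend these functions with period $h$. The proposed controller is

$$
\begin{aligned}
\dot v_i&=Av_i+\psi\,\Phi\Big[g\big(\Phi^{-1}v_{p(i)}+\Omega\theta\mathbf 1,\ \Phi^{-1}v_i+\Omega\theta\mathbf 1\big)-\Omega\mathbf 1\Big],\\
u_i&=U(x_i-v_i),
\end{aligned}\tag{14}
$$

where $v_{p(i)}$ means $x_{p(i)}$ if the parent is a leader. As in (5), every state on the right side is read with an error of at most $\delta$. The right side is jointly continuous in time and state, because $\psi$ vanishes where $\Phi$ and $\theta$ jump.

**Theorem 2.** Suppose that $a\varepsilon\le b\gamma$ and $\delta\le\varepsilon/(24C_1)$. Then the controller (13)–(14) has accuracy $\varepsilon$ for arbitrary $v_i(0)$, and its solutions are unique in forward time. With the smallest $\mu$ allowed in (13), its gain is at most $C(1+\gamma S/\varepsilon)$.

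**Proof.** Take a path of parents, and number its nodes $0,1,\dots,d$, where node $0$ is the leader and $d\le D$. We show that

$$
|v_k(t)-x_0(t)|\le31\ell\quad\text{for all large }t. \tag{15}
$$

Since $2\delta\le\ell$, Lemma 2 then gives accuracy $\varepsilon$.

i) *One period.* Shift time so that the period under study is $[0,h]$, using left limits at $h$. Let $\bar x=x_0(0)$. Let $e_k$ and $e_k^+$ be the values of $|v_k-x_0|$ at the start and the end of the period. Since $ah\le1/2$, we have $|\Phi^{\pm1}|\le e^{ah}\le2$.

Let $\tilde w_k$ be the error with which node $k$ reads $v_k$, and define

$$
\zeta_0=\Phi^{-1}x_0,\qquad \zeta_k=\Phi^{-1}v_k-\int_0^t\Phi^{-1}A\tilde w_k\,ds,\qquad z_k=\zeta_k+\Omega\theta\mathbf 1 .
$$

The integral has norm at most $2ah\delta\le\delta$. Also $|\zeta_0-\bar x|\le2b\gamma h=\ell$. Consequently,

$$
|v_k-x_0|\le e^{ah}|\zeta_k-\bar x|+3\ell. \tag{16}
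$$

By (14), $\dot z_k=\psi\,g(\cdot,\cdot)$, where the two arguments differ from $z_{k-1}$ and $z_k$ by at most $3\delta$. The map $t\mapsto\theta$ is an increasing bijection of $[0,h]$ with derivative $\psi$. After this change of variable, each component of the $z_k$ satisfies (10) as a function of $\theta$.

Fix $\theta\in[0,h]$. Let $E=\max_{1\le j\le k}e_j$ and $K=\max\{E,\ell+\Omega\theta\}$. Apply Lemma 1 on $[0,\theta]$ to each component of nodes $0,\dots,k$. Part i) applies with $c$ equal to the component of $\bar x$ plus $K$. Since $\ell/\tau=2\Omega$, part ii) applies with $c$ equal to the component of $\bar x$ minus $K$. Together they give

$$
|\zeta_k-\bar x|\le\max\{E-\Omega\theta,\ell\}+3\ell .
$$

Using $\Omega h=35\ell$ and (16), we obtain two implications:

$$
E\le35\ell\ \Longrightarrow\ e_k^+\le11\ell, \tag{17}
$$

$$
E\le11\ell\ \Longrightarrow\ |\zeta_k-\bar x|\le14\ell\ \text{ and }\ |v_k-x_0|\le31\ell\ \text{ on }[0,h]. \tag{18}
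$$

ii) *Large initial errors.* We prove by induction on $k$ that $e_k\le11\ell$ in all sufficiently late periods. Assume this for the nodes before $k$. In late periods, (18) gives $|\zeta_{k-1}-\bar x|\le14\ell$. This bound also holds when $k=1$.

Let $y$ be a component of $\zeta_k-\bar x$. From (10) and $s\le F(s)\le s+\ell$,

$$
\sigma(-15\ell-y)-\Omega\le\frac{dy}{d\theta}\le\sigma(15\ell-y)-\Omega .
$$

We have $\mu\tau\ge11\rho(\ell/2)\ge2\rho(\ell)$, which means $\mu\omega(\ell)\ge4\Omega$. Put $V=|y|-16\ell$. Whenever $V>0$,

$$
\frac{dV}{d\theta}\le-\mu\,\omega(V+\ell)+\Omega\le-\frac\mu2V-\frac\mu2\omega(\ell)+\Omega\le-aV-\Omega .
$$

Hence $e^{ah}V(h)\le\max\{V(0)-35\ell,0\}$. By (16),

$$
e_k^+\le\max\{e_k-16\ell,\ 35\ell\}.
$$

After finitely many periods, $e_k\le35\ell$. Then (17) gives $e_k\le11\ell$ in every later period. This completes the induction, and (18) yields (15).

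iii) *Uniqueness.* Fix the leaders' inputs and the errors. Given $z_{k-1}$, each component of $z_k$ solves a scalar equation whose right side is nonincreasing in that component. Such equations have unique forward solutions. The equation for $x_k$ is Lipschitz in $x_k$.

iv) *Gain.* The first line of (14) has modulus of continuity $(a+144\mu)\omega$. By (2) and $\ell\le\varepsilon$, we have $\Sigma\le12S$. So the smallest admissible $\mu$ is at most $C(1+\gamma S/\varepsilon)$.

For the second line, a change of size $s$ in the arguments changes $u_i$ by at most $Cs+C\gamma\min\{s/\ell,1\}$. Concavity and $\rho(\ell)\le S$ give

$$
\min\{s/\ell,1\}\le\frac{\omega(s)}{\omega(\ell)}\le\frac{S}{\ell}\,\omega(s).
$$

The stated bound on the gain follows. ∎

The two theorems combine into the main result.

**Corollary 1.** If $8a\varepsilon\le b\gamma$ and $0\le\delta\le\varepsilon/(24C_1)$, then (1) holds for every modulus and every graph of depth $D$.

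**Proof.** Combine (8), the convention $\Lambda\ge1$, and Theorem 2. ∎

**Corollary 2.** Let $\delta=0$.

i) If $\int_0^1ds/\omega(s)<\infty$, then for every $\varepsilon>0$ one choice of the parameters in (14) gives accuracy $\varepsilon$ on all graphs satisfying Assumption 1.

ii) If $\int_0^1ds/\omega(s)=\infty$, fix any $\Lambda$ and any $\varepsilon<\frac\gamma2\sup_TR(T)$. On every sufficiently deep graph, no controller of gain $\Lambda$ has accuracy $\varepsilon$. When $A$ is not Hurwitz, this applies to every $\varepsilon>0$.

**Proof.** For i), reduce $\varepsilon$ if necessary so that $a\varepsilon\le b\gamma$. By (3), $\Sigma$ is bounded as $D\to\infty$. Use its supremum in (13).

For ii), (3) shows that $S\to\infty$ with $D$, so (7) eventually fails. If $A$ is not Hurwitz, it has a left eigenvector $q^*$ whose eigenvalue has nonnegative real part. Stabilizability gives $q^*B\ne0$. Thus $|e^{As}B|$ is bounded away from zero, and $R(T)\ge\frac1n\int_0^T|e^{As}B|\,ds\to\infty$. ∎

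**Remark 3.** The non-Lipschitz terms in (14) occur only in the estimator. The input $u_i$ is a Lipschitz function of $x_i-v_i$, and it is ultimately bounded by $\gamma+C\varepsilon$. Corollary 2 concerns the ultimate error only; the transient may depend on the network and the initial states.

**Remark 4.** In [3], follower $i$ is compared with a particular point $\sum_kb_{ik}x_k$ of the hull, whose weights come from the Laplacian and vanish unless leader $k$ reaches $i$. Theorem 1 also bounds that error from below. To bound it from above, let each follower know its weights and run one estimator for each leader that reaches it, along a shortest path from that leader. Use the weighted sum of the estimates in $U$, and replace $D$ by $M$. Then (15) and Lemma 2, with $x^*=\sum_kb_{ik}x_k$, give accuracy $\varepsilon$ for this error.

### 4.3 Time-Invariant Continuous Containment Controllers

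The clock in (14) serves to remove the drift $Ax_k$, which may be unbounded. It is unnecessary if the leaders' velocities have a known bound $\nu>0$. Take $\ell=\varepsilon/C_1$, $\tau=\ell/(4\nu)$ and $\mu=11\Sigma/\tau$, and consider

$$
\dot z_i^{\pm}=g\big(z^\pm_{p(i)},z_i^\pm\big),\qquad u_i=U\big(x_i-\tfrac12(z_i^+-z_i^-)\big), \tag{19}
$$

with $z_i^\pm\in\mathbf R^n$. A follower whose parent is a leader also keeps a scalar $\chi_i$ with $\dot\chi_i=2\nu$. It uses $\chi_i\mathbf 1\pm x_{p(i)}$ in place of $z^\pm_{p(i)}$.

**Theorem 3.** Let $\delta\le\varepsilon/(24C_1)$. The time-invariant controller (19) has gain at most $C(1+(\gamma+\nu)S/\varepsilon)$. It achieves ultimate error at most $\varepsilon$ whenever the leaders satisfy $|\dot x_k|\le\nu$ for all large $t$.

**Proof.** Consider one path of parents, one sign and one component. Shift time so that the velocity bound holds for $t\ge0$. Then (10) holds, and $\nu\le\dot z_0\le3\nu$.

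For large $t$, Lemma 1 i) applies on $[0,t]$ with $c=z_0(t)$. Lemma 1 ii) applies with $c=z_0(t)-4\nu t$, since this tends to $-\infty$. Hence $-3\ell\le z_k(t)-z_0(t)\le\ell$.

Subtracting the two channels gives $|\frac12(z_k^+-z_k^-)-x_0|\le2\ell$, so Lemma 2 applies. The gain is estimated as in Theorem 2. ∎

**Remark 5.** If $A=0$ or $A$ is Hurwitz, the velocity bound holds automatically with $\nu=C\gamma$. In these cases the order (1) is attained by a time-invariant controller. The internal states of (19) grow linearly in time, although (6) holds globally.

## 5 Containment Controllers Based on Relative Measurements

Controller (14) uses each follower's own state. With exact measurements, the difference $x_{p(i)}-x_i$ suffices. Give each follower another state $\hat x_i$, and use

$$
\begin{aligned}
\dot{\hat x}_i&=A\hat x_i+Bu_i+(a+1)\big[(\hat x_{p(i)}-\hat x_i)-(x_{p(i)}-x_i)\big],\\
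u_i&=U(\hat x_i-v_i),
\end{aligned}\tag{20}
$$

with $v_i$ generated by the first line of (14). If $p(i)$ is a leader, both $\hat x_{p(i)}$ and $v_{p(i)}$ now mean $\hat x_i+(x_{p(i)}-x_i)$.

**Theorem 4.** Let $\delta=0$ and $a\varepsilon\le b\gamma$. With the parameters (13), controller (20) has accuracy $\varepsilon$. With the smallest admissible $\mu$, its gain is at most $C(1+\gamma S/\varepsilon)$.

**Proof.** Number a path of parents $0,1,\dots,d$ as before, and put $o_k=x_k-\hat x_k$. Then $\dot o_1=Ao_1$. For $k\ge2$,

$$
\frac{d}{dt}(o_k-o_1)=\big(A-(a+1)I\big)(o_k-o_1)+(a+1)(o_{k-1}-o_1).
$$

The matrix $A-(a+1)I$ is Hurwitz, so induction gives $o_k-o_1\to0$.

The estimators on this path are driven by $x_0-o_1$, which solves (4) with the leader's input. By (15), $|v_k-(x_0-o_1)|\le31\ell$ for large $t$. Now

$$
\hat x_k-v_k=(x_k-x_0)+(o_1-o_k)+(x_0-o_1-v_k),
$$

so this signal eventually differs from $x_k-x_0$ by at most $32\ell$. Lemma 2 gives the accuracy.

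The new controller is built from the maps in (14) by fixed linear operations. Its gain is therefore larger by at most a factor $C$. ∎

**Remark 6.** The offset $o_1$ is a free motion of the agent model. If $A$ is unstable, the internal states in (20) may thus be unbounded even when the leaders are bounded.

## 6 Examples

The examples below are analytical. Statements about $\Lambda^*$ assume the conditions of Corollary 1.

**Example 1 (Lipschitz controllers).** For $\omega(s)=s$ we have $S=D$, so

$$
\Lambda^*\asymp1+\gamma D/\varepsilon .
$$

At a fixed gain, (7) gives $\varepsilon\ge\frac\gamma2R(D/(C_0\Lambda))$, with no restriction on $\varepsilon$. For a chain of $n$ integrators, $R(T)\ge T^n/n!$, so the error is at least of order $D^n$. For the scalar model $\dot x=x+u$, $R(T)=e^T-1$, so it is at least exponential in $D$.

**Example 2 (log-Lipschitz controllers).** Let $\omega(s)=s(2+\ln(1/s))$ for $s\le1$, and $\omega(s)=s+1$ for $s\ge1$. For $\delta=0$ and fixed $\varepsilon\le1$,

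$$
S=\sum_{r=0}^{D-1}\frac1{2+\ln(1/\varepsilon)+r\ln2}\sim\log_2D\qquad(D\to\infty).
$$

The least gain grows only logarithmically with the depth.

**Example 3 (Hölder controllers).** Let $\omega(s)=s+s^\alpha$ with $0<\alpha<1$, and let $\varepsilon\le1$. On $(0,1]$, $\rho(s)$ lies between $s^{1-\alpha}/2$ and $s^{1-\alpha}$. With constants that also depend on $\alpha$,

$$
\Lambda^*\asymp1+\frac{\gamma}{\varepsilon^{\alpha}}\Big[1+D\Big(\frac\delta\varepsilon\Big)^{1-\alpha}\Big].
$$

For $\delta=0$, the depth disappears. For $\delta>0$, it costs only a constant factor as long as $D\le(\varepsilon/\delta)^{1-\alpha}$. Some eventual dependence on depth is unavoidable for every modulus when $\delta>0$, because $S\ge D\rho(\delta)$.

**Example 4 (the static controller of [3]).** Take scalar integrators on an undirected path of $M$ followers, with a leader attached at one end. The static continuous controller of [3] has the form

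$$
u_i=-\varphi\Big(\sum_{j\text{ neighbor of }i}(x_i-x_j)\Big),
$$

where $\varphi$ is an odd increasing bijection of $\mathbf R$. Under the constant leader input $\gamma$, there is a steady motion whose successive gaps are $M,M-1,\dots,1$ times $\varphi^{-1}(\gamma)$. The last follower lags by $\frac12M(M+1)\varphi^{-1}(\gamma)$.

This controller therefore needs a Lipschitz gain of order at least $\gamma M^2/\varepsilon$, whereas order $1+\gamma M/\varepsilon$ is optimal. Replacing $\varphi$ by a fixed Hölder function leaves the lag quadratic in $M$. So a non-Lipschitz coupling alone does not give the depth independence of Example 3.

## 7 Conclusion

We have determined the least gain of a continuous containment controller for linear agents, up to constants of the agent model, when the tolerance is small and the measurement errors are a small fraction of it. The answer depends on the graph only through its depth. With exact measurements, a single controller can serve all networks precisely when its modulus fails Osgood's condition. It remains open whether a time-invariant controller attains the same order for every stabilizable model when the leaders' velocities are unbounded. The case of switching graphs is also open.
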